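# Periodic Parameters Accelerate the Symmetric Alternating Direction Method of Multipliers on Non-Separable Nonconvex Problems: The Sharp Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the basic symmetric alternating direction method of multipliers, with two relaxation factors and no inertial, proximal or Bregman term, for minimizing $f(x)+g(y)+H(x,y)$ subject to $Ax+y=b$. The matrix $A$ has full column rank, $f$ may be nonsmooth, $g+H$ is $L$-smooth in the variables $(Ax,y)$, and none of the three terms has to be convex. Suppose first that the objective is $\mu$-strongly convex on the feasible set, and put $\kappa=L/\mu$. We give a schedule of period four for the penalty and the two factors with which the method needs $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations. We prove that no schedule of bounded period has a smaller worst-case exponent. Constant parameters have exponent at least one, as do schedules of bounded period in which either factor is frozen at $0$ or $1$. Suppose next that the objective is bounded below and only $\nu$-weakly convex on the feasible set, with $0<\nu\le L/2$. Then the same construction finds an $\varepsilon$-stationary point of a Moreau envelope in $O(L^{2/3}\nu^{1/3}\Delta/\varepsilon^2)$ iterations, where $\Delta$ is the initial objective gap. Bounded iterates converge when the Kurdyka-Łojasiewicz property holds with an exponent.

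**Keywords**

Symmetric Alternating Direction Method of Multipliers, Non-Separable Structure, Relaxation Factors, Acceleration, Lower Bounds, Kurdyka-Łojasiewicz Inequality

## 1. Introduction

This paper concerns the non-separable problem

$$\min_{x,y}\ f(x)+g(y)+H(x,y),\quad \text{s.t. } Ax+y=b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ and $H$ have Lipschitz gradients with constants $L_g$ and $L_h$, and $A\in\mathbb R^{m\times n}$. Its augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)+H(x,y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2 .$$

The symmetric alternating direction method of multipliers (ADMM), with penalties $\beta_k$ and relaxation factors $r_k,s_k$, generates $w^k=(x^k,y^k,\lambda^k)$ by

$$\begin{cases}
x^{k+1}=\arg\min_x \mathcal L_{\beta_k}(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-r_k\beta_k(Ax^{k+1}+y^k-b),\\
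y^{k+1}=\arg\min_y \mathcal L_{\beta_k}(x^{k+1},y,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-s_k\beta_k(Ax^{k+1}+y^{k+1}-b).
\end{cases}\tag{2}$$

Classical ADMM is the case $r_k=0$, $s_k=1$. He *et al.* [1] analyzed two constant factors for convex separable problems, and Wu *et al.* [2] treated nonconvex separable problems with one factor. Themelis and Patrinos [3] found tight parameter ranges for nonconvex Douglas-Rachford splitting and ADMM. With a coupling term, Chen *et al.* [4] proved convergence for convex problems with quadratic $H$, and Guo *et al.* [5] proved it for nonconvex problems with a large penalty. Dang and Liu [6] added inertial and Bregman terms to the symmetric scheme.

Lu and Wang [7] returned to the basic scheme. They proposed two different relaxation factors, both negative, with faster convergence as one of their aims. Their iteration is (2) with penalty $s\beta$, first factor $\alpha/s$ and second factor $1$. Their parameter conditions give $s\beta<-(L_g+L_h)$, in which case the $y$-subproblem is unbounded below, so we do not use their convergence theorems. We take up the question behind their paper: *how much faster can two relaxation factors make the basic scheme?*

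Acceleration is known in neighboring settings. If $H=0$, both terms are convex, and one of them is smooth and strongly convex with condition number $\kappa$, a tuned penalty gives complexity of order $\sqrt\kappa$ [8]. Explicit extrapolation accelerates certain variants of ADMM [9], and it gives order $\sqrt\kappa$ for composite gradient methods [10]. Without extrapolation, the silver stepsizes of Altschuler and Parrilo [11] accelerate gradient descent to order $\kappa^{0.786\ldots}$. Their period grows with $\kappa$, and the exponent is sharp for predetermined stepsizes [12]. Wang *et al.* [13] used such schedules in the relaxed proximal point algorithm. We know of no bound of order below $\kappa$ for the unmodified scheme (2) with a general coupling term.

To state our results, let $A$ have full column rank and left inverse $A^\dagger=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$. We use $u=b-Ax$ in place of $x$ and define

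$$\phi(u)=\begin{cases}f(A^\dagger(b-u)),&u\in b+\operatorname{range}A,\\+\infty,&\text{otherwise},\end{cases}\qquad G(u,y)=g(y)+H(A^\dagger(b-u),y).$$

The constraint becomes $y=u$, and the objective on the feasible set is

$$\Phi(u)=\phi(u)+G(u,u).$$

Let $L$ be a Lipschitz constant of $\nabla G$. One may take $L=L_g+\max\{1,\|A^\dagger\|^2\}L_h$.

Our schedule depends on a number $\tau\in(0,L]$ and a sufficiently large absolute constant $K$. Put

$$\ell=\frac1K\Big(\frac\tau L\Big)^{1/3},\qquad \gamma=K\ell^2,\qquad \beta=\frac{\tau}{K\ell^4}=\frac{K^2L}{\ell},\qquad \delta=\frac{\ell^2}{1-\gamma+\ell},$$

and repeat the following four rows:

$$\begin{array}{c|ccc}
k\bmod 4&\beta_k&r_k&s_k\\\hline
0&\beta/\ell&2&1-\ell\\
1&\beta&0&1-\ell^{-3}\\
2&\beta/\ell^3&1-\delta/2&1+(1-\gamma)\ell\\
3&\beta/\ell&-(1-\gamma)/\ell&-1
\end{array}\tag{3}$$

The last row has $r_k<s_k<0$, the sign pattern proposed in [7], but all penalties are positive. We prove the following.

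- If $\Phi$ is $\mu$-strongly convex and $\kappa=L/\mu\ge1$, then (2)-(3) with $\tau=\mu$ needs $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations. For convex $\Phi$ with bounded sublevel sets, and for weakly convex $\Phi$ bounded below, there are corresponding bounds proportional to $L^{2/3}$ (Theorem 8).
- In the strongly convex case, every schedule of period $T\le\sqrt\kappa/15$ needs, asymptotically and in the worst case, at least $\kappa^{2/3}/(34T^{1/3})$ iterations per factor $e$ of error reduction (Theorem 10). The exponent $2/3$ is therefore exact for bounded periods.
- The exponent is at least one for constant parameters. The same holds for bounded periods if either factor is frozen at $0$ or $1$ (Theorem 11). This covers classical ADMM and the one-factor schemes of [2] [7], even with periodically varying parameters.

Thus the second factor can change the order of the complexity. On the other hand, no schedule of bounded period reaches the order $\sqrt\kappa$ of methods with explicit extrapolation.

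The upper bound rests on the observation that the constraint residual can carry a velocity. One period of (3) then behaves like a perturbed step of an accelerated proximal point method, as introduced by Güler [14]. In a related spirit, Shugart and Altschuler [15] used stepsizes of alternating sign to produce momentum-like behavior in gradient descent-ascent. Our Lyapunov function combines a mechanical energy with a cross term, as is customary for damped dynamics [16]. We measure stationarity through the Moreau envelope, following [17]. The lower bound studies characteristic polynomials on quadratic problems, as in [18], together with a maximum principle argument of Bernstein-Walsh type [19].

## 2. Preliminaries

**Notations.** All norms are Euclidean. We write $\partial$ for the limiting subdifferential, $\nabla_1G$ and $\nabla_2G$ for the partial gradients of $G$, and $\Phi^*=\inf\Phi$.

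**Definition 1.** A proper lower semicontinuous function $\Phi$ is $\nu$-weakly convex, where $\nu\ge0$, if $\Phi+\frac\nu2\|\cdot\|^2$ is convex. In that case, for $\xi\in\partial\Phi(u)$, $\xi'\in\partial\Phi(u')$ and all $z$,

$$\Phi(u)-\Phi(z)\le\langle\xi,u-z\rangle+\frac\nu2\|u-z\|^2,\qquad \langle\xi-\xi',u-u'\rangle\ge-\nu\|u-u'\|^2. \tag{4}$$

**Definition 2.** For $\tau>0$, the Moreau envelope and the proximal gap of $\Phi$ are

$$M(u)=\min_z\Big\{\Phi(z)+\frac\tau2\|u-z\|^2\Big\},\qquad \Gamma(u)=\Phi(u)-M(u)\ge0.$$

**Lemma 1.** (See, e.g., [17].) Let $\Phi$ be $\nu$-weakly convex and $\tau\ge2\nu$. The minimizer $z(u)$ in Definition 2 is unique, $\nabla M(u)=\tau(u-z(u))\in\partial\Phi(z(u))$, and

$$\Phi(z)+\frac\tau2\|u-z\|^2\ge M(u)+\frac\tau4\|z-z(u)\|^2\quad\text{for all }z. \tag{5}$$

Taking $z=u$ gives $\Gamma(u)\ge\frac\tau4\|u-z(u)\|^2=\frac1{4\tau}\|\nabla M(u)\|^2$.

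**Definition 3.** The function $\Phi$ has the Kurdyka-Łojasiewicz (KL) property at $\bar u$ with exponent $\theta\in[0,1)$ if, for some $C>0$,

$$(\Phi(u)-\Phi(\bar u))^\theta\le C\,d(0,\partial\Phi(u))$$

whenever $u$ is close to $\bar u$ and $\Phi(u)-\Phi(\bar u)$ is positive and small. Proper lower semicontinuous semialgebraic functions have this property, with some exponent, at every point of $\operatorname{dom}\partial\Phi$ [20].

**Definition 4.** A triple $(x^*,y^*,\lambda^*)$ is a stationary point of (1) if

$$A^{\mathrm T}\lambda^*-\nabla_xH(x^*,y^*)\in\partial f(x^*),\qquad \lambda^*=\nabla g(y^*)+\nabla_yH(x^*,y^*),\qquad Ax^*+y^*=b.$$

If $\Phi$ is weakly convex and $0\in\partial\Phi(u^*)$, then $(A^\dagger(b-u^*),u^*,\nabla_2G(u^*,u^*))$ is such a point. Indeed, (4) shows that $0$ is a Fréchet subgradient of $x\mapsto\Phi(b-Ax)$ there, and the smooth terms can be differentiated.

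**Assumption A.**

(i) $f$ is proper and lower semicontinuous, and $A$ has full column rank.

(ii) $\nabla G$ is $L$-Lipschitz continuous on $\mathbb R^m\times\mathbb R^m$.

(iii) $\Phi$ is bounded below and $\nu$-weakly convex.

For a sequence generated by (2), put

$$u^k=b-Ax^k,\qquad e^k=y^k-u^k,\qquad d^{k+1}=u^{k+1}-u^k,\qquad q^k=\nabla_2G(u^k,y^k).$$

Thus $e^k$ is the constraint residual. The start is called *consistent* if $x^0\in\operatorname{dom}f$, $e^0=0$ and $\lambda^0=q^0$.

**Lemma 2.** Let Assumption A hold, and let $\beta_k>3L+\nu$ for all $k$. Then the subproblems in (2) have unique solutions, and for $k\ge1$

$$\lambda^k=q^k+\beta_{k-1}(1-s_{k-1})e^k. \tag{6}$$

Define $\sigma_k$ by $\beta_{k-1}(1-s_{k-1})=\beta_k(1-\sigma_k)$. For $k\ge1$ there is $\xi^{k+1}\in\partial\Phi(u^{k+1})$ such that

$$\begin{aligned}
d^{k+1}&=\sigma_ke^k-\beta_k^{-1}(\xi^{k+1}+a^{k+1}),\\
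e^{k+1}&=(1-\sigma_k-r_k)e^k+r_kd^{k+1}-\beta_k^{-1}c^{k+1},
\end{aligned}\tag{7}$$

where

$$\|a^{k+1}\|\le3L(\|d^{k+1}\|+\|e^k\|),\qquad \|c^{k+1}\|\le L(2\|d^{k+1}\|+\|e^{k+1}-e^k\|). \tag{8}$$

For a consistent start, (6)-(8) also hold at $k=0$, with any values of $\beta_{-1}$ and $s_{-1}$.

*Proof.* In the variable $u$, the first subproblem minimizes

$$\Phi(u)+\big[G(u,y^k)-G(u,u)\big]+\langle\lambda^k,u\rangle+\frac{\beta_k}2\|u-y^k\|^2 .$$

The bracket has a $3L$-Lipschitz gradient, so this function is strongly convex. The second subproblem is strongly convex because $\beta_k>L$. Its optimality condition is

$$\lambda^{k+\frac12}=q^{k+1}+\beta_ke^{k+1}, \tag{9}$$

and the last line of (2) then gives (6).

By (6), $\lambda^k=q^k+\beta_k(1-\sigma_k)e^k$. Also $u^{k+1}-y^k=d^{k+1}-e^k$. The optimality condition of the first subproblem is therefore the first line of (7), with

$$a^{k+1}=\nabla_1G(u^{k+1},y^k)-\nabla_1G(u^{k+1},u^{k+1})+\nabla_2G(u^k,y^k)-\nabla_2G(u^{k+1},u^{k+1}).$$

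Substituting $\lambda^{k+\frac12}=\lambda^k+r_k\beta_k(d^{k+1}-e^k)$ into (9) gives the second line, with $c^{k+1}=q^{k+1}-q^k$. The bounds (8) follow from Assumption A(ii). For a consistent start, (6) holds at $k=0$ because $e^0=0$. □

## 3. Convergence Analysis

Throughout this section Assumption A holds, the parameters are given by (3), and

$$0<\tau\le L,\qquad 2\nu\le\tau,\qquad K\ge10. \tag{10}$$

Then $\gamma\le\ell\le1/K$ and $\ell^2/2\le\delta\le\ell^2$. Moreover $\beta_k\ge K^3L$, so Lemma 2 applies. For $j\ge1$, and also for $j=0$ if the start is consistent, put $v^j=-e^{4j}$ and

$$\begin{aligned}
E_j&=(1+\ell)\Phi(u^{4j})+\frac\beta2\|v^j\|^2,\\
N_j&=\min_z\Big\{\Phi(z)+\frac\tau2\|u^{4j}-z\|^2+\beta\ell^2\langle v^j,u^{4j}-z\rangle\Big\},\\
V_j&=E_j+N_j-(2+\ell)\Phi^*,\qquad\quad \Lambda_j=\sum_{k=4j+1}^{4j+4}\big(\|d^k\|+\|e^k\|\big).
\end{aligned}$$

**Conventions for Lemmas 3-5.** Dividing the objective, the multipliers and the penalties by $\beta$ does not change $x^k$ or $y^k$. After this normalization,

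$$\beta=1,\qquad L\le\ell,\qquad \tau=K\ell^4=\gamma\ell^2\le\ell^3,\qquad \nu\le\tau/2. \tag{11}$$

Fix a period $j$. Write $u_i=u^{4j+i}$, and similarly $e_i,d_i,\xi_i,a_i,c_i$. Put $v=v^j$, $v^+=v^{j+1}$ and

$$Z=\ell\|\xi_1\|+\|\xi_2\|+\|\xi_4\|,\qquad S=Z+\|v\|,\qquad R=Z+\ell\|v\|,\qquad D=Z^2+\gamma\|v\|^2 .$$

The symbol $O(X)$ denotes a scalar or vector of norm at most $CX$, where $C$ is an absolute constant. **In particular, $C$ does not depend on $K$.** Since $\ell^2=\gamma/K$ and $\ell\le1/K$, we have

$$\ell S\le R\le S,\qquad R^2\le2D,\qquad \ell^2S^2\le\frac{2D}K,\qquad \ell RS\le\frac{3D}{\sqrt K}. \tag{12}$$

The last bound follows from $\ell RS\le\ell Z^2+2\ell Z\|v\|+\ell^2\|v\|^2$.

**Lemma 3.** Put $\bar v=d_4/\ell$. Then $\bar v=O(S)$, $\Lambda_j=O(S)$, and

$$\begin{gathered}
d_1=v-\ell\xi_1+O(\ell R),\qquad d_2=-\xi_2+O(\ell S),\qquad d_3=O(\ell^3R),\\
\bar v=d_1-\xi_4+O(\ell R),\qquad v^+=(1-\gamma)\bar v+O(\ell R).
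\end{gathered}\tag{13}$$

*Proof.* For the four rows of (3), the numbers $\sigma_k$ are $-1,\ 0,\ 0,\ \ell/\delta$. In the first and last rows, $1-\sigma_k-r_k=0$. Hence (7) reads

$$\begin{aligned}
d_1&=v-\ell(\xi_1+a_1),& e_1&=2d_1-\ell c_1,\\
d_2&=-(\xi_2+a_2),& e_2&=e_1-c_2,\\
d_3&=-\ell^3(\xi_3+a_3),& e_3&=\tfrac\delta2e_2+(1-\tfrac\delta2)d_3-\ell^3c_3,\\
\bar v&=e_3/\delta-(\xi_4+a_4),& e_4&=-(1-\gamma)\bar v-\ell c_4 .
\end{aligned}$$

By (8) and (11),

$$\|a_i\|\le3\ell(\|d_i\|+\|e_{i-1}\|),\qquad \|c_i\|\le\ell(2\|d_i\|+\|e_i-e_{i-1}\|).$$

When one of these bounds contains the quantity being estimated, we absorb it on the left, using $\ell\le1/10$.

*First row.* We obtain $d_1=O(S)$ and then $e_1=O(S)$. Thus $\ell a_1$ and $\ell c_1$ are $O(\ell^2S)=O(\ell R)$. This gives the formula for $d_1$, as well as $e_1=2d_1+O(\ell R)$.

*Second row.* We have $\|d_2\|\le\|\xi_2\|+3\ell\|d_2\|+O(\ell S)$. Hence $d_2=O(R)$ and $a_2=O(\ell S)$. Since $e_2-e_1=-c_2$,

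$$\|c_2\|\le\ell(2\|d_2\|+\|c_2\|).$$

It follows that $c_2=O(\ell R)$ and $e_2=2d_1+O(\ell R)$.

*Third row.* By (4), $\langle\xi_3,d_3\rangle\ge\langle\xi_2,d_3\rangle-\nu\|d_3\|^2$. Therefore

$$\|d_3\|^2=-\ell^3\langle\xi_3+a_3,d_3\rangle\le\ell^3\big(\|\xi_2\|+\|a_3\|+\nu\|d_3\|\big)\|d_3\|.$$

As $\|a_3\|\le3\ell\|d_3\|+O(\ell S)$, this gives $d_3=O(\ell^3R)$. Next, $e_3=O(S)$, so $c_3=O(\ell S)=O(R)$. Consequently

$$e_3=\delta d_1+O(\ell^3R)=O(\ell^2S).$$

*Fourth row.* Since $\delta\ge\ell^2/2$, we have $\bar v=d_1-\xi_4-a_4+O(\ell R)$, where $\|a_4\|\le3\ell^2\|\bar v\|+O(\ell^3S)$. Thus $\bar v=O(S)$ and $a_4=O(\ell^2S)=O(\ell R)$. Finally, $e_4=O(S)$, so $\ell c_4=O(\ell^2S)=O(\ell R)$. As $v^+=-e_4$, all assertions follow. □

**Remark 3.1.** The four rows have separate tasks. The first moves $u$ along $v$. The second takes a proximal step while keeping the velocity in the residual. The third shrinks the residual, so that the fourth can evaluate a subgradient almost on the feasible set and update the velocity with it. The coupling term perturbs the kinetic energy by a relative amount of order $\ell^2$, and the damping $\gamma=K\ell^2$ is chosen to dominate this.

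**Lemma 4.** We have $E_{j+1}\le E_j-D/12+O(D/\sqrt K)$.

*Proof.* Write $\Phi_i=\Phi(u_i)$, and split

$$(1+\ell)(\Phi_4-\Phi_0)=\ell(\Phi_1-\Phi_0)+\ell(\Phi_2-\Phi_1)+(\Phi_2-\Phi_0)+(1+\ell)(\Phi_4-\Phi_2).$$

Apply the first inequality of (4) to each difference. The terms containing $\nu$ are $O(\ell^3S^2)=O(\ell RS)$. By Lemma 3, the terms $\ell\langle\xi_2,d_2\rangle$ and $\langle\xi_4,d_3+d_4\rangle$ are also $O(\ell RS)$, and $\langle\xi_2,d_2\rangle=-\|\xi_2\|^2+O(\ell RS)$. Hence

$$(1+\ell)(\Phi_4-\Phi_0)\le\langle\ell\xi_1+\xi_2,d_1\rangle-\|\xi_2\|^2+O(\ell RS). \tag{14}$$

The second inequality of (4), applied at $u_4$ and $u_2$, gives

$$\langle\xi_4-\xi_2,d_3+\ell\bar v\rangle\ge-\nu\|d_3+d_4\|^2 .$$

Dividing by $\ell$ and using $d_3=O(\ell^3R)$, we find

$$\langle\xi_4-\xi_2,\bar v\rangle\ge-O(\ell RS). \tag{15}$$

By (13), $v=d_1+\ell\xi_1+O(\ell R)$ and $d_1-\xi_2=\bar v+(\xi_4-\xi_2)+O(\ell R)$. Expanding squares and using (15),

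$$\begin{aligned}
\tfrac12\|v\|^2&=\tfrac12\|d_1-\xi_2\|^2+\langle\ell\xi_1+\xi_2,d_1\rangle+\tfrac12\|\ell\xi_1\|^2-\tfrac12\|\xi_2\|^2+O(\ell RS),\\
\tfrac12\|d_1-\xi_2\|^2&\ge\tfrac12\|\bar v\|^2+\tfrac12\|\xi_4-\xi_2\|^2-O(\ell RS).
\end{aligned}$$

Combining these with (14) yields

$$(1+\ell)(\Phi_4-\Phi_0)+\tfrac12\|\bar v\|^2-\tfrac12\|v\|^2\le-\tfrac12\big(\|\ell\xi_1\|^2+\|\xi_2\|^2+\|\xi_4-\xi_2\|^2\big)+O(\ell RS).$$

The sum in parentheses is at least $Z^2/6$, because $Z\le\|\ell\xi_1\|+2\|\xi_2\|+\|\xi_4-\xi_2\|$.

Finally, $\bar v=v+O(R)$, $(1-\gamma)^2\le1-\gamma$ and $\gamma\le\ell$. Thus (13) gives

$$\tfrac12\|v^+\|^2\le\tfrac12\|\bar v\|^2-\tfrac\gamma2\|v\|^2+O(\ell RS).$$

Add the last two displayed inequalities and apply (12). □

**Lemma 5.** We have $N_{j+1}\le N_j-\ell^2\Gamma(u_4)+O(D/K)$.

*Proof.* Let $\hat z$ be the minimizer defining $N_j$. Put $p=u_0-\hat z$ and $p_i=u_i-\hat z$, so that $p_i=p+O(S)$. We first show that, for $i=1,4$,

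$$\langle\xi_i,p_i\rangle\ge\Gamma(u_i)+\frac\tau8\|p\|^2-O(S^2). \tag{16}$$

Optimality of $\hat z$ gives $\tau p+\ell^2v\in\partial\Phi(\hat z)$. Write this subgradient as $\tau p_i+\eta$, where $\eta=O(\ell^2S)$. By (4) and $\nu\le\tau/2$, every $z$ satisfies

$$\begin{aligned}
\Phi(z)+\frac\tau2\|u_i-z\|^2&\ge\Phi(\hat z)+\frac\tau2\|p_i\|^2+\langle\eta,z-\hat z\rangle+\frac\tau4\|z-\hat z\|^2\\
&\ge\Phi(\hat z)+\frac\tau2\|p_i\|^2-\frac{\|\eta\|^2}\tau .
\end{aligned}$$

Since $\ell^4/\tau=1/K$, it follows that $M(u_i)\ge\Phi(\hat z)+\frac\tau2\|p_i\|^2-O(S^2)$. Using (4) again,

$$\langle\xi_i,p_i\rangle\ge\Phi(u_i)-\Phi(\hat z)-\frac\tau4\|p_i\|^2\ge\Gamma(u_i)+\frac\tau4\|p_i\|^2-O(S^2).$$

This implies (16), because $\|p_i\|^2\ge\frac12\|p\|^2-O(S^2)$.

Now use $\hat z$ as a trial point in $N_{j+1}$. As $\tau=\gamma\ell^2$,

$$N_{j+1}-N_j\le\ell^2\big\langle\gamma(u_4-u_0)+v^+-v,\ p\big\rangle+\frac\tau2\|u_4-u_0\|^2+\ell^2\langle v^+,u_4-u_0\rangle .$$

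The last two terms are $O(\ell^2S^2)$. By (13),

$$u_4-u_0=v+O(R),\qquad v^+-v=-\gamma v-\ell\xi_1-\xi_4+O(\ell R).$$

The terms $\gamma v$ cancel. Replacing $p$ by $p_1$ in $\langle\ell\xi_1,p\rangle$, and by $p_4$ in $\langle\xi_4,p\rangle$, costs $O(S^2)$. Hence (16) and $\Gamma\ge0$ give

$$N_{j+1}-N_j\le-\ell^2\Gamma(u_4)-\frac{\ell^2\tau}8\|p\|^2+O(\ell^3R\|p\|)+O(\ell^2S^2).$$

Maximizing over $\|p\|$ bounds the two middle terms together by $O(\ell^4R^2/\tau)=O(R^2/K)$. The claim follows from (12). □

We now return to the original scaling.

**Lemma 6.** There is an absolute constant $K_0$ such that, for $K\ge K_0$,

$$V_{j+1}\le V_j-\ell^2\big(\Gamma(u^{4j+4})+\beta\Lambda_j^2\big). \tag{17}$$

*Proof.* In the normalization (11), Lemma 3 and (12) give $\ell^2\Lambda_j^2=O(D/K)$. Adding Lemmas 4 and 5, we obtain

$$V_{j+1}-V_j+\ell^2\big(\Gamma(u^{4j+4})+\Lambda_j^2\big)\le\Big(-\frac1{12}+\frac C{\sqrt K}\Big)D$$

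with an absolute constant $C$. Take $K_0=\max\{10,(12C)^2\}$ and multiply by $\beta$. □

From now on $K=K_0$.

**Lemma 7.** We have

$$\Phi(u^{4j})-\Phi^*+\frac\beta4\|v^j\|^2\le V_j\le3\big(\Phi(u^{4j})-\Phi^*\big)+\frac\beta2\|v^j\|^2 .$$

*Proof.* The choice $z=u^{4j}$ gives $N_j\le\Phi(u^{4j})$. Replacing $\Phi(z)$ by $\Phi^*$ gives

$$N_j\ge\Phi^*-\frac{\beta^2\ell^4}{2\tau}\|v^j\|^2=\Phi^*-\frac\beta{2K}\|v^j\|^2 .$$

Insert these bounds into the definition of $V_j$. □

Note that $\Phi(u^k)$ is the objective value at the feasible point $(x^k,b-Ax^k)$.

**Theorem 8.** (Convergence rate) Let Assumption A and (10) hold. Run (2)-(3) from a consistent start, and put $\Delta=\Phi(u^0)-\Phi^*$.

(i) If $\Phi$ is $\mu$-strongly convex, $\kappa=L/\mu\ge1$ and $\tau=\mu$, then

$$\Phi(u^{4j})-\Phi^*\le3\Delta\Big(1+\frac{\kappa^{-2/3}}{6K^2}\Big)^{-j}.$$

Moreover, from an arbitrary start, $w^k$ converges to the stationary point $w^*$, and

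$$\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\le\Big(1+\frac{\kappa^{-2/3}}{6K^2}\Big)^{-1/8}.$$

(ii) Suppose that $\Phi$ is convex and that every point of $\{\Phi\le\Phi^*+3\Delta\}$ is within distance $D_0>0$ of a minimizer. Let $0<\varepsilon\le\min\{\Delta,LD_0^2\}$ and $\tau=\varepsilon/(3D_0^2)$. Then $\Phi(u^{4j})-\Phi^*\le\varepsilon$ for all

$$j\ge6K^2\Big(\frac{3LD_0^2}\varepsilon\Big)^{2/3}\ln\frac{6\Delta}\varepsilon .$$

(iii) Without any convexity beyond Assumption A, for every $J\ge1$,

$$\min_{1\le j\le J}\|\nabla M(u^{4j})\|^2\le\frac{12K^2L^{2/3}\tau^{1/3}\Delta}J .$$

For $0<\nu\le L/2$ and $\tau=2\nu$, this gives $\|\nabla M(u^{4j})\|\le\varepsilon$ within $O(1+L^{2/3}\nu^{1/3}\Delta/\varepsilon^2)$ iterations.

*Proof.* Lemma 7 gives $0\le V_j$ and $V_0\le3\Delta$. Also $\Lambda_j\ge\|v^{j+1}\|$.

(i) Let $u^*$ be the minimizer. Strong convexity gives

$$M(u)\le\Phi\Big(\frac{u+u^*}2\Big)+\frac\mu8\|u-u^*\|^2\le\frac{\Phi(u)+\Phi^*}2 .$$

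Thus $\Gamma(u)\ge\frac12(\Phi(u)-\Phi^*)$. By Lemma 7, the expression in parentheses in (17) is at least $V_{j+1}/6$. Hence

$$(1+\ell^2/6)V_{j+1}\le V_j ,\qquad \ell^2=\kappa^{-2/3}/K^2,$$

which proves the first bound. For an arbitrary start, this recursion holds for $j\ge1$. We also have $\|u^{4j}-u^*\|^2\le2V_j/\mu$ and $\beta\ell^2\Lambda_j^2\le V_j$. These bounds control $u^k-u^*$ and $e^k$ throughout each period, and (6) controls $\lambda^k-\lambda^*$. The second bound follows.

(ii) By (17) and Lemma 7, every $u^{4j}$ lies in the stated sublevel set. Hence $M(u^{4j})\le\Phi^*+\tau D_0^2/2=\Phi^*+\varepsilon/6$. The expression in parentheses in (17) is then at least $V_{j+1}/3-\varepsilon/6$, so

$$(1+\ell^2/3)(V_{j+1}-\varepsilon/2)\le V_j-\varepsilon/2 .$$

Therefore $V_j\le\varepsilon/2+3\Delta\exp(-j\ell^2/6)$, and the claim follows.

(iii) Summing (17) gives $\ell^2\sum_{j\ge1}\Gamma(u^{4j})\le3\Delta$. Apply Lemma 1 and $\tau/\ell^2=K^2L^{2/3}\tau^{1/3}$. □

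**Theorem 9.** Let Assumption A and (10) hold, and run (2)-(3) from an arbitrary start. Suppose that $\{u^k\}$ is bounded, and that $\Phi$ has the KL property with some exponent at every point where $0\in\partial\Phi$. Then

$$\sum_{k\ge1}\|w^{k+1}-w^k\|<+\infty,$$

and $w^k$ converges to a stationary point of (1). Both additional hypotheses hold if $f,g,H$ are semialgebraic and $\Phi$ has bounded sublevel sets.

*Proof.* In this proof, constants $C$ may depend on the problem and on the run. For $j\ge2$, put

$$z_j=z(u^{4j}),\qquad Q_j=\Gamma(u^{4j})+\beta\Lambda_{j-1}^2 .$$

By (17), $V_j$ decreases to a limit $V_\infty$, and $Q_j\to0$. Lemma 1 shows that $\|u^{4j}-z_j\|$, $\|v^j\|$ and $d(0,\partial\Phi(z_j))$ are at most $C\sqrt{Q_j}$. In particular, both $\Phi(u^{4j})$ and $M(u^{4j})$ differ from $\Phi(z_j)$ by at most $CQ_j$. By (5),

$$M(u^{4j})-CQ_j\le N_j\le\Phi(u^{4j}).$$

Consequently

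$$\big|V_j-(2+\ell)(\Phi(z_j)-\Phi^*)\big|\le CQ_j, \tag{18}$$

and $\Phi(z_j)$ converges to a limit $\Phi_\infty$.

Let $\bar z$ be a cluster point of $\{z_j\}$. Passing to the limit in (4) and using lower semicontinuity gives $\Phi(\bar z)=\Phi_\infty$ and $0\in\partial\Phi(\bar z)$. The cluster set is compact, so finitely many KL neighborhoods cover it. Hence there is $\theta\in[1/2,1)$ such that, for all large $j$,

$$\max\{\Phi(z_j)-\Phi_\infty,0\}^\theta\le C\sqrt{Q_j}.$$

Put $h_j=V_j-V_\infty$. By (18), $h_j^\theta\le C\sqrt{Q_j}$ for all large $j$.

If some $h_j$ vanishes, all later $Q_i$ vanish. Otherwise, concavity and (17) give

$$h_j^{1-\theta}-h_{j+1}^{1-\theta}\ge(1-\theta)h_j^{-\theta}\ell^2Q_{j+1}\ge\frac{Q_{j+1}}{C\sqrt{Q_j}} .$$

It follows that

$$2\sqrt{Q_{j+1}}\le\sqrt{Q_j}+C\big(h_j^{1-\theta}-h_{j+1}^{1-\theta}\big).$$

In either case $\sum_j\sqrt{Q_j}<\infty$, so $\sum_k(\|d^k\|+\|e^k\|)<\infty$. By (6) and the Lipschitz continuity of $\nabla G$, the sequence $\{w^k\}$ has finite length. The limit of $u^k$ is also the limit of $z_j$, so the limit of $w^k$ is stationary.

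For the last assertion, $\Phi$ is semialgebraic, the points $u^{4j}$ stay in a sublevel set by Lemma 7, and $\Lambda_j\to0$. □

## 4. Optimality of the Convergence Rate

For $0<\mu\le L$, let $\mathcal P(L,\mu)$ be the class of problems satisfying Assumption A(i)-(ii) for which $\Phi$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.

**Definition 5.** A schedule is a sequence of real triples $(\beta_k,r_k,s_k)$. It may depend on $L$ and $\mu$, but not otherwise on the problem. It has *rate* $\omega\in(0,1)$ if, for every problem in $\mathcal P(L,\mu)$ and every $(y^0,\lambda^0)$, the subproblems in (2) have unique solutions and

$$\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\le\omega .$$

The corresponding *cost* is $1/\ln(1/\omega)$, the asymptotic number of iterations per factor $e$ of error reduction.

By Theorem 8(i), the schedule (3) has cost at most $96K^2\kappa^{2/3}$.

**Theorem 10.** If a schedule of period $T$ has rate $\omega$, then

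$$1-\omega^T\le17\,T^{4/3}\kappa^{-2/3}.$$

In particular, for $T\le\sqrt\kappa/15$ its cost is at least $\kappa^{2/3}/(34T^{1/3})$. Hence, for each fixed multiple $T$ of four, the optimal cost over schedules of period $T$ is $\Theta(\kappa^{2/3})$ as $\kappa\to\infty$.

*Proof.* Consider the scalar problems

$$f(x)=\frac t2x^2,\qquad g(y)=\frac{t'}2y^2,\qquad H=0,\qquad A=-1,\qquad b=0. \tag{19}$$

They belong to $\mathcal P(L,\mu)$ when $|t'|\le L$ and $t+t'\ge\mu$. For $t'=-L$, unique solvability of the $y$-subproblem forces $\beta_k>L$. Put $B=\min_k\beta_k$.

On (19), the iteration is

$$\begin{aligned}
u^{k+1}&=\frac{\beta_ky^k-\lambda^k}{\beta_k+t},&\lambda^{k+\frac12}&=\lambda^k-r_k\beta_k(y^k-u^{k+1}),\\
y^{k+1}&=\frac{\beta_ku^{k+1}+\lambda^{k+\frac12}}{\beta_k+t'},&\lambda^{k+1}&=\lambda^{k+\frac12}-s_k\beta_k(y^{k+1}-u^{k+1}).
\end{aligned}\tag{20}$$

Let $\Pi(t,t')$ be the $2\times2$ matrix mapping $(y^0,\lambda^0)$ to $(y^T,\lambda^T)$. For problems in the class, its spectral radius is at most $\omega^T<1$. The two lines of (20) are linear maps with determinants $\beta_k(1-r_k)/(\beta_k+t)$ and $\beta_k(1-s_k)/(\beta_k+t')$. Thus

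$$\det\Pi(t,t')=\prod_{k=0}^{T-1}\frac{\beta_k^2(1-r_k)(1-s_k)}{(\beta_k+t)(\beta_k+t')}. \tag{21}$$

Let $z_1,z_2$ be the eigenvalues of $\Pi(\mu,0)$, ordered so that $\rho=|z_1|\ge|z_2|$.

*Step 1: a small penalty forces damping.* The pairs $(\mu,0)$ and $(L+\mu,-L)$ both give problems in the class. By (21),

$$|\det\Pi(\mu,0)|=|\det\Pi(L+\mu,-L)|\prod_{k=0}^{T-1}\Big(1-\frac{L(L+\mu)}{\beta_k(\beta_k+\mu)}\Big)\le1-\frac{L^2}{B^2}.$$

Here each factor of the product lies in $(0,1)$, and $(L+\mu)/(B+\mu)\ge L/B$. Since $|z_2|^2\le|z_1z_2|$,

$$1-|z_2|\ge\frac{L^2}{2B^2}. \tag{22}$$

*Step 2: large penalties force slow progress.* Put $\chi(t)=\det(I-\Pi(t,0))$. For $t\ge\mu$, both eigenvalues lie in the unit disk, so $|\chi(t)|\le4$. Also $\chi(0)=0$, because (20) fixes every pair $(y,0)$ when $t=t'=0$. We claim that

$$|\chi(\mu)|\le\frac{48T^2\mu}B. \tag{23}$$

The matrix of iteration $k$, multiplied by $\beta_k+t$, is affine in $t$. By (21) and the identity $\chi=1-\operatorname{tr}\Pi+\det\Pi$, the function $P(t)=\chi(t)\prod_k(\beta_k+t)$ is a polynomial of degree at most $T$. Put $\zeta_k=\sqrt{\beta_k+\mu}$ and

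$$\psi(\zeta)=\chi(\mu-\zeta^2)\prod_{k=0}^{T-1}\frac{\zeta_k-\zeta}{\zeta_k+\zeta}=\frac{P(\mu-\zeta^2)}{\prod_k(\zeta_k+\zeta)^2}.$$

This rational function has no pole in $\operatorname{Re}\zeta\ge0$ and is finite at infinity. On the imaginary axis, $\mu-\zeta^2\ge\mu$ and each factor of the first product has modulus one. The maximum principle therefore gives $|\psi|\le4$ in the right half-plane.

Let $R_0=B/(4T^2)$. Every complex $t$ with $|t-\mu|\le R_0$ can be written as $\mu-\zeta^2$, with $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le\zeta_k/(2T)$ for all $k$. On this disk, $\chi$ is thus holomorphic and

$$|\chi(t)|\le4\Big(\frac{2T+1}{2T-1}\Big)^T\le12 .$$

If $\mu<R_0$, the disk contains the zero $t=0$, and the Schwarz-Pick lemma gives $|\chi(\mu)|\le12\mu/R_0$. If $\mu\ge R_0$, the same bound follows from $|\chi(\mu)|\le4$. This proves (23).

*Step 3: elimination of $B$.* We have

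$$|\chi(\mu)|=|1-z_1|\,|1-z_2|\ge(1-\rho)(1-|z_2|).$$

Together with $|z_2|\le\rho$, (22) and (23), this gives

$$(1-\rho)^2\le\frac{48T^2\mu}B,\qquad 1-\rho\le\frac{96T^2\mu B}{L^2}. \tag{24}$$

Their product is $(1-\rho)^3\le4608\,T^4\kappa^{-2}$. Since $\rho\le\omega^T$ and $4608<17^3$, the first assertion follows.

If $T\le\sqrt\kappa/15$, then $17T^{4/3}\kappa^{-2/3}\le1/2$. The bound on the cost follows from $-\ln(1-a)\le2a$ for $0\le a\le1/2$. The matching upper bound is Theorem 8(i). □

**Remark 4.1.** For fixed $T$, the two bounds in (24) balance when $B$ is of order $L\kappa^{1/3}$. This is the order of the smallest penalty in (3).

**Theorem 11.** Let a schedule of period $T$ have rate $\omega$.

(i) If $r_k=1$ or $s_k=1$ for at least one $k$, then $1-\omega^T\le48T^2/\kappa$.

(ii) If $r_k=0$ for all $k$, or $s_k=0$ for all $k$, then $1-\omega\le1/\kappa$.

(iii) If $T=1$, then $1-\omega\le8/\kappa$. For a positive penalty, this remains true when the rate is required only on those problems of the class in which $f$, $g$ and $H$ are convex quadratics.

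*Proof.* (i) By (21), $z_2=0$. Hence $1-\rho\le|\chi(\mu)|$. Apply (23) and $B>L$.

(ii) Use (19) with $(t,t')=(\mu,0)$ in the first case and $(t,t')=(0,\mu)$ in the second. Start from $\lambda^0=0$ and $y^0=1$. By (20), all multipliers vanish and $y^{k+1}=\beta_ky^k/(\beta_k+\mu)$. Since $\beta_k>L$, we get $\omega\ge L/(L+\mu)\ge1-1/\kappa$.

(iii) The penalty $\beta_0$ is positive, either by hypothesis or because $\beta_0>L$. Take $f(x)=\frac t2x^2$ with $t\ge\mu$, together with $g=0$, $H(x,y)=\frac L4(x-y)^2$, $A=-1$ and $b=0$. This convex problem belongs to $\mathcal P(L,\mu)$. The iteration is (20) with $t'=0$, penalty $\beta'=\beta_0+L/2$, and factors $r=r_0\beta_0/\beta'$ and $s=s_0\beta_0/\beta'$. With $\pi=\beta'/(\beta'+t)$, its matrix satisfies

$$\operatorname{tr}\Pi=\pi+1-r-s+\pi rs,\qquad \det\Pi=\pi(1-r)(1-s).$$

The eigenvalues therefore satisfy

$$(1-z_1)(1-z_2)=(1-\pi)(r+s).$$

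Stability gives $r+s>0$. As $t\to\infty$, one eigenvalue tends to $1-r-s$, so $r+s\le2$. Consequently $rs\le(r+s)^2/4\le(r+s)/2$, and

$$(1-z_1)+(1-z_2)=1-\pi+r+s-\pi rs\ge\frac{r+s}2 .$$

One of $|1-z_1|$ and $|1-z_2|$ is thus at least $(r+s)/4$, and the other is at most $4(1-\pi)$. At $t=\mu$, this gives $1-\omega\le4\mu/\beta'\le8/\kappa$. □

## 5. Conclusion

We have determined how far schedules of bounded period can accelerate the basic symmetric ADMM on problem (1), when $A$ has full column rank and the objective is strongly convex on the feasible set. The optimal exponent of the condition number is $2/3$, and period four attains it. Both relaxation factors are needed, in the sense that freezing either at $0$ or $1$ raises the exponent to at least one. The same Lyapunov inequality gives bounds proportional to $L^{2/3}$ in the convex and weakly convex cases, and convergence of bounded iterates when the KL property holds with an exponent.

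These results concern orders of complexity in exact arithmetic. We have not computed the constant $K_0$. Some parameters in (3) grow as powers of $\kappa$, and we make no claim about practical performance. The lower bound is proved only for the strongly convex class, and it weakens as the period grows. It leaves open whether long periods, or aperiodic or adaptive schedules, can improve on the exponent $2/3$.
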